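# On the Computational Price of Containment Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Gavaldà showed that an honest class identifiable with polynomially many Equivalence queries can be learned in polynomial time with an oracle in the polynomial-time hierarchy. He asked what happens with other types of queries. For Boolean functions, his theorem is known to extend to Membership, Subset and Superset queries. We show that in his own model, where concepts may be infinite languages and hypotheses come from the class, it fails unconditionally once Subset, Superset, Disjointness or Exhaustiveness queries are added. The examples are polynomial-time recognizable families of context-free grammars.

We also determine, up to polynomial advice, which oracles suffice for all honest classes. If the added queries return counterexamples, the oracle must decide every decidable set in polynomial time. If one of the added types does not, it must decide the halting problem. For families of nondeterministic automata, with Subset, Superset or Exhaustiveness queries, the power required is exactly PSPACE.

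## 1 Introduction

A query learner can fail because the answers do not determine the target, or because it cannot afford the computation needed to exploit them. Call a class *identifiable* if polynomially many queries of polynomial size suffice when computation is free, and *learnable* if polynomial time suffices. Section 2 has the definitions.

Angluin [3] proved that approximate fingerprints rule out identification from Equivalence queries. Gavaldà [7] proved an effective converse for honest classes, those whose representations are easy to recognize and evaluate. Together their results give the following.

**Theorem 1** [3, 7] *An honest class that is identifiable from Equivalence queries is learnable from them with an oracle in the polynomial-time hierarchy.*

Hence no such class can be proved unlearnable without separating P from NP. Gavaldà asked where the boundary between informational and computational hardness lies when further types of queries are available.

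Later results followed the same pattern. Hellerstein, Pillaipakkamnatt, Raghavan and Wilkins [10] added Membership queries, and Köbler and Lindner [11] lowered the oracle to $\Sigma_2^{\rm p}$. For Boolean functions, Balcázar, Castro and Guijarro [4] characterized identifiability under general protocols. Köbler and Lindner [12] obtained oracles in the hierarchy in this setting too, in particular $\Sigma_3^{\rm p}$ for Subset and Superset queries.

Theorem 1, however, also covers infinite languages, even when their equivalence is undecidable. Our main result is that, in this generality, it fails for each of the four remaining query types of [2]: Subset, Superset, Disjointness and Exhaustiveness. We call these *containment* types.

**Theorem 2** *Let $\tau$ be a containment type.*

*(a) For every computable time bound $T$ there are an honest class of context-free grammars and an $\varepsilon>0$ with these properties. The class is identifiable from Equivalence and $\tau$ queries, even ignoring all counterexamples. Every randomized learner running in time $O(T)$ needs more than $2^{s^\varepsilon}$ queries on infinitely many targets, where $s$ is the target size. This holds even if it may use all six query types, with counterexamples.*

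*(b) If $\tau$ queries return no counterexamples, there is one such class for which the lower bound holds for all randomized learners, whatever their running time.*

If the same languages are given short names instead of grammars, the bound becomes $2^{s-O(\sqrt s)}$. Trying all representations in turn takes fewer than $2^{s+1}$ queries.

**Corollary 3** *For each containment type $\tau$, some honest class of context-free grammars is identifiable but not learnable from Equivalence and $\tau$ queries, whether or not* P = NP.

We then ask what must replace the polynomial-time hierarchy. A *protocol* offers Equivalence queries, possibly Membership queries, and any selection of containment types, each with or without counterexamples. An oracle $X$ is *sufficient* for a protocol if every honest class identifiable under it is learnable under it with oracle $X$ and polynomial advice. Let $K$ be the halting set.

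**Theorem 4** *Fix a protocol.*

*(a) If it has no containment type, every identifiable honest class is learnable with an oracle in the polynomial-time hierarchy.*

*(b) If it has containment types and all of them return counterexamples, every identifiable honest class is learnable with some decidable oracle. An oracle $X$ is sufficient if and only if every decidable set is in ${\rm P/poly}(X)$.*

*(c) If one of its containment types returns no counterexamples, every identifiable honest class is learnable with oracle $K$. An oracle $X$ is sufficient if and only if $K\in{\rm P/poly}(X)$.*

Part (a) is due to [7, 10] and is included to complete the classification. Part (b) applies even when the containment problems of the class are undecidable.

For automata we obtain an exact answer without advice.

**Theorem 5** *Fix a protocol with Subset, Superset or Exhaustiveness queries. All identifiable honest classes of nondeterministic finite automata are learnable with oracle $X$ if and only if ${\rm PSPACE}\subseteq{\rm P}(X)$.*

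The difference from Theorem 1 has a simple source. A YES to an Equivalence query ends the task, so the learner can work with concepts truncated to short strings, as in [7]. A YES to a Subset query is a statement about strings of all lengths, and the learner may have to find out which candidates it excludes.

Our classes are built for the purpose, and we claim no lower bound for the class of all grammars or of all automata. Noncomputability has appeared before in query learning without polynomial bounds [13], and in on-line learning with mistake bounds independent of example length [9]. Recent gaps between statistical and computational complexity for Boolean classes [5] assume that NP is hard. Theorem 2 needs no assumption.

Section 2 fixes notation. Section 3 proves the upper bounds. Section 4 gives the construction and completes Theorems 2 and 4. Section 5 treats automata.

## 2 Preliminaries

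**Languages.** Let $\Sigma=\{0,1\}$. We identify a language with its characteristic function, and strings in $\Sigma^k$ with the numbers $0,\dots,2^k-1$. The bitwise complement of $x$ is $\bar x$. The string $\widehat w$ is $w$ with every bit doubled, followed by $01$. Polynomials and time bounds are nondecreasing.

We write ${\rm P}(X)$, ${\rm PH}(X)$ and ${\rm P/poly}(X)$ for classes relativized to $X$. Polynomial advice is given to a learner as an additional tally oracle. Every computably enumerable set reduces to $K$ in polynomial time.

**Representation classes.** A class is a pair $(R,\Phi)$, where $R\subseteq\Sigma^\star$ and $\Phi$ maps each $r\in R$ to a language, or *concept*. It is *honest* if both $R$ and $\{(r,w):w\in\Phi(r)\}$ are in P. The *size* of a concept is the length of its shortest representation in $R$. In a class of grammars or automata, $R$ is a set of such devices and $\Phi$ has its usual meaning.

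**Queries.** Let $c$ be the target. A Membership query asks for $c(w)$. Every other query presents a hypothesis $h=\Phi(r)$ with $r\in R$. The *pattern* of a string $w$ is the pair $(h(w),c(w))$. The query asks whether certain patterns are absent:

| Type | Patterns |
|---|---|
| Equivalence | $(0,1)$ and $(1,0)$ |
| Subset | $(1,0)$ |
| Superset | $(0,1)$ |
| Disjointness | $(1,1)$ |
| Exhaustiveness | $(0,0)$ |

If they are absent, the answer is YES. Otherwise the teacher returns any string with such a pattern, called a *counterexample*. For a type without counterexamples it returns just NO.

**Learning.** A run succeeds when an Equivalence query is answered YES. Thus the final output counts as a query.

Let $s$ be the target size and $\ell$ the length of the longest counterexample received so far. As in [3], resource bounds are functions of $s+\ell$ and must hold at every moment of every run with correct answers.

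A class is *identifiable* if some deterministic strategy, computable or not, always succeeds and keeps the number and lengths of its queries polynomially bounded. It is *learnable* if some deterministic polynomial-time algorithm always succeeds. A randomized learner *needs more than $Q$ queries* on a target if, for some correct teacher, it succeeds within $Q$ queries with probability at most $1/4$.

**Tools.** We use Stockmeyer's theorem [16] in relativized form. A function in $\#{\rm P}(D)$ can be approximated within a factor $1+\eta$, in time polynomial in the input length and $1/\eta$, with an oracle in $\Sigma_2^{\rm p}(D)$.

We also use the standard encodings of computations by Hartmanis [8] and by Meyer and Stockmeyer [14].

**Fact 6** *Let $M$ be a deterministic Turing machine, and let $V$ be the set of strings $\widehat w v$ such that $v$ encodes an accepting computation of $M$ on $w$.*

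*(a) For a suitable encoding, the complement of $V$ is context-free, and $V$ is the intersection of two context-free languages.*

*(b) Suppose $M$ runs in polynomial space, and restrict $V$ to $|w|\le m$. For a suitable encoding, a nondeterministic automaton for the complement of $V$ can be built in time polynomial in $m$.*

## 3 Fingerprints Without Truncation

We begin with the upper bounds.

**Proposition 7** *Let $(R,\Phi)$ be honest and identifiable under a protocol. Let $D$ be the set of triples $(\tau,r,r')$ such that $\tau$ is a containment type of the protocol and the $\tau$ query $r$ is answered YES on target $\Phi(r')$. Then the class is learnable*

*(i) with an oracle in ${\rm PH}(D)$;*

*(ii) with a decidable oracle, if all containment types of the protocol return counterexamples;*

*(iii) with oracle $K$.*

The algorithm, and the proof of (i), follow the greedy method of [4, 7, 12].

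**Notation.** Let $p$ be the polynomial bounding an identification strategy. Fix $m$, put $q=p(2m)$, and let $R_m$ be the set of representations of length at most $m$.

An answer is *small* unless it is a YES to an Equivalence query or a counterexample longer than $m$. A representation $r$ *fits* an answer to a query if that answer is correct for target $\Phi(r)$. A query of length at most $q$ is *good* for $W\subseteq R_m$ if at most $(1-1/q)|W|$ members of $W$ fit any one small answer to it.

**Lemma 8** *Every nonempty $W\subseteq R_m$ has a good query.*

*Proof.* Suppose not. Then every query of length at most $q$ has a small answer that excludes fewer than $|W|/q$ members of $W$. Give these answers to the strategy.

After $j\le q$ answers, some member of $W$ fits all of them. The run is therefore correct for a target of size at most $m$, with $\ell\le m$, and the next query has length at most $q$. After $q$ answers the strategy has not succeeded, so it asks another query. This exceeds its bound. ∎

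**Algorithm.** The learner is in Figure 1. It stops as soon as an Equivalence query is answered YES. It stores $W$ implicitly, as the list of queries and answers of the current phase. The oracle tests whether $W$ is empty and supplies the next query bit by bit.

```
1.  for m = 1, 2, 3, ... do
2.      if the m-th string is in R, ask it as an Equivalence query;
3.      W := R_m;
4.      while W is not empty do
5.          ask a good query for W;
6.          if the answer is a counterexample longer than m then
7.              leave the while loop;
8.          delete from W the members that do not fit the answer
```

Figure 1. The greedy learner.

**Termination and time complexity.** Since $|R_m|<2^{m+1}$, a phase has $O(qm)$ queries. If $m\ge s$, a representation of the target stays in $W$. So phase $m+1$ begins only if $m<s$ or $m<\ell$, and the time used is always polynomial in $s+\ell$. Line 2 guarantees termination even if the counterexamples keep growing.

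**Proof of (i).** Fitting is a predicate in ${\rm P}(D)$. Estimate $|W|$, and the number of members fitting each small answer, within a factor $1+\eta$, where $\eta=1/(8q)$. Search for a query for which all the estimated ratios are at most $(1-1/q)(1+\eta)^2$.

This search can be done with an oracle in ${\rm PH}(D)$, and every good query passes the test. Any query that passes has true ratios at most
$$(1-1/q)(1+\eta)^4\le e^{-1/(2q)}.$$
A phase therefore still has $O(qm)$ queries.

**Proof of (ii).** Now fitting is decidable except for YES answers to containment queries. Say that $r$ *$t$-fits* such an answer if there is no counterexample of length at most $t$ for target $\Phi(r)$. For all other answers, $t$-fitting means fitting. This relation is decidable, and fitting implies $t$-fitting.

For a fixed $m$ there are finitely many representations, queries and small answers to consider. Hence the two relations coincide on them for all large $t$. By Lemma 8, there is a $t$ such that every nonempty $W\subseteq R_m$ has a good query with respect to $t$-fitting. This property of $(m,t)$ is decidable, so the least such $t$ is a computable function $t(m)$.

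Use $t(m)$-fitting throughout phase $m$. We need not know whether it coincides with fitting. The set $W$ shrinks at the required rate, and no representation of the target is deleted. The oracle is now decidable.

**Proof of (iii).** Consider the triples $(\tau,r,r')$ with $r\in R$, $|r|\le q$ and $r'\in R_m$. Those that have a counterexample can be enumerated effectively. Their number $N$ has polynomially many bits, and binary search with oracle $K$ finds it in polynomial time.

A machine given $N$ can wait until all these triples have appeared. It then knows the fitting relation, and can compute $W$ and its first good query. Each bit of the result costs one more query to $K$. ∎

When there is no containment type, $D$ is empty. Proposition 7 thus gives all the upper bounds in Theorem 4. It also gives both "if" directions, because a set in ${\rm P/poly}(X)$ is decidable in polynomial time from $X$ and a tally oracle.

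## 4 Necessity of Powerful Oracles

Fix a containment type $\tau$, with pattern $(\alpha,\beta)$. Fix a polynomial $k\ge1$ and a function $f$ that maps each $y\in\Sigma^n$ into $\Sigma^{k(n)}$. We write $k$ for $k(n)$ when $n$ is clear.

We build a class with a target $c_{yx}$ for each $y\in\Sigma^n$ and $x\in\Sigma^k$. A few $\tau$ queries will determine both $y$ and $x$. When $x=f(y)$, however, their answers can be predicted from $y$ alone, and the learner is left to find $f(y)$ by itself.

**Signatures.** Let $M$ be a Turing machine. For $u=yx$, define ${\rm sig}(u)\in\Sigma^{2k}$ by letting its $i$-th bit be 1 exactly when $M$ accepts $1^i0u$.

**Definition 9** Let $\gamma\in\{0,1\}$. Machine $M$ is a *$\gamma$-encoder* of $f$ if, for every $y$, the map $x\mapsto{\rm sig}(yx)$ is injective and ${\rm sig}(y\,f(y))=\gamma^k0^k$.

Call $f$ *lower semicomputable* if $f(y)$ is the limit of a nondecreasing sequence of integers computable uniformly from $y$.

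**Lemma 10** *Every computable $f$ has a 0-encoder, which can be taken to run in polynomial space if $f$ is computable in polynomial space. Every lower semicomputable $f$ has a 1-encoder.*

*Proof.* In the first case take ${\rm sig}(yx)=(x\oplus f(y))\,0^k$. In the second take
$$
{\rm sig}(yx)=\begin{cases}\bar x\,0^k&\text{if }x>f(y),\\ 1^k0^k&\text{if }x=f(y),\\ 1^k\,\bar x&\text{if }x<f(y).\end{cases}
$$
In the first line $\bar x\ne1^k$, and in the third $\bar x\ne0^k$. So the map is injective.

For $i\le k$, bit $i$ is 1 exactly when $x_i=0$ or $f(y)\ge x$. Bit $k+i$ is 1 exactly when $x_i=0$ and $f(y)>x$. Both conditions are computably enumerable. ∎

**The concepts.** Fix a $\gamma$-encoder $M$ and take $V$ from Fact 6(a). Choose context-free languages $A$ and $B$ such that
$$(A(z),B(z))=(\alpha,\beta)\iff z\in V.$$
With $V^c$ denoting the complement, the pair $(A,B)$ is $(\Sigma^\star,V^c)$ for Subset, $(V^c,\Sigma^\star)$ for Superset, and $(\emptyset,V^c)$ for Exhaustiveness. For Disjointness take $A\cap B=V$.

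*Level* $n\ge1$ of the class consists of the concepts $c_{yx}$ with $y\in\Sigma^n$ and $x\in\Sigma^k$, and of *probes* $h_{n,j}$ with $1\le j\le n+2k$. The table defines them. In it $e\in\Sigma$, $m,i\ge1$, and $u,v\in\Sigma^\star$.

| String | Value of $c_{yx}$ | Value of $h_{n,j}$ |
|---|---|---|
| level marker $00\,1^m0\,e$ | $e$ if $m=n$; else $1-e$ | $1-\alpha$ if the value on the left is $\beta$; else $\alpha$ |
| private marker $01\,u\,e$ | $e$ if $u=yx$; else $1-e$ | $1-\alpha$ |
| public string $10\,1^i$ | $\beta$ if $i\le n$ and $y_i=1$; else $1-\beta$ | $\alpha$ if $i=j\le n$; else $1-\alpha$ |
| test $11\,\widehat w\,v$, where $w=1^i0u$ | $B(\widehat wv)$ if $u=yx$; else $1-\beta$ | $A(\widehat wv)$ if $j=n+i$; else $1-\alpha$ |
| any other string | $1-\beta$ | $1-\alpha$ |

**Honesty.** Give $c_{yx}$ the label $0yx$, and $h_{n,j}$ the label $1^n01^j$. The length $n+k(n)$ of $yx$ determines $n$.

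Each concept has the form $(Z\cap E)\cup E'$, where $Z\in\{A,B\}$ and $E,E'$ have deterministic automata constructible in time polynomial in $n$. So a grammar for the concept is computable in polynomial time from its label. Spell the label in the name of the start symbol, and let $R$ be the set of these grammars.

To recognize $R$, read the label, rebuild the grammar and compare. Membership in a context-free language is decidable in time polynomial in the grammar and the string. The resulting class $\mathcal C_M$ is therefore honest. Representations of level $n$ have length between $n$ and a polynomial in $n$.

**Identification.**

**Lemma 11** *On target $c_{yx}$, the $\tau$ query $h_{n,j}$ is answered YES if and only if bit $j$ of the string $y\,{\rm sig}(yx)$ is 0.*

*Proof.* By the table, the pattern $(\alpha,\beta)$ can occur only at public strings and tests. If $j\le n$, it can occur only at $10\,1^j$, and it does so exactly when $y_j=1$.

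If $j=n+i$, it occurs exactly at the tests $11\widehat wv$ with $w=1^i0yx$ and $\widehat wv\in V$. Such a test exists exactly when $M$ accepts $w$. ∎

The strategy tries the levels $n=1,2,\dots$ in turn. At level $n$ it asks every probe, both as an Equivalence query and as a $\tau$ query. If the $\tau$ answers spell $y\,{\rm sig}(yx)$ for some $yx$, then this $yx$ is unique, and the strategy asks $c_{yx}$ as an Equivalence query.

The strategy succeeds no later than the level of a shortest representation of the target. It reads no counterexample, and the number and lengths of its queries are polynomial in $s$ alone. So $\mathcal C_M$ is identifiable under every protocol that has $\tau$.

**Short counterexamples.** A learner that could force long counterexamples would gain running time. The markers prevent this on the targets we need, however large the hypothesis is.

**Lemma 12** *Let the target be $c=c_{yf(y)}$, with $|y|=n$, and let $h$ be a hypothesis with a different label.*

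1. *If $h$ has level $n'\ne n$, take $m\in\{1,2,3\}\setminus\{n,n'\}$. All four patterns occur at the level markers of $n$ and $m$.*
2. *If $h=c_u$ has level $n$, all four patterns occur at the level markers of $n$ and the private markers of $u$.*
3. *If $h=h_{n,j}$, the three patterns other than $(\alpha,\beta)$ occur at the level markers of $n$ and the empty string. The pattern $(\alpha,\beta)$ occurs exactly when bit $j$ of $y\gamma^k0^k$ is 1. For $j\le n$ it then occurs at $10\,1^j$.*

*In particular, $h\ne c$.*

*Proof.* In case 1, the values of $h$ on level markers are those of a concept $c_u$ of level $n'$, composed with a bijection $\psi$ of $\{0,1\}$. The markers of $n$ give the patterns $(\psi(1-e),e)$, and those of $m$ give $(\psi(1-e),1-e)$. These are all four.

In case 2, the level markers give $(e,e)$ and the private markers give $(e,1-e)$.

In case 3, the level markers give $(1-\alpha,\beta)$ and $(\alpha,1-\beta)$, and the empty string gives $(1-\alpha,1-\beta)$. The rest is Lemma 11. ∎

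**Simulating the teacher.** From now on the learner may use any protocol if $\gamma=0$. If $\gamma=1$, it may use any protocol in which $\tau$ queries return no counterexamples.

We define a *simulator* that is given $y$. It answers queries and records some strings in $\Sigma^k$.

- On a Membership query, it answers level markers and public strings from the table. It answers $1-e$ on a private marker $01ue$, and $1-\beta$ elsewhere. If the query is a private marker or a test with $u=yx$ and $x\in\Sigma^k$, it records $x$.
- On any other query it reads the label, and stops if there is no well-formed label. If the label is $0yx$ with $x\in\Sigma^k$, it records $x$ and proceeds as though $x\ne f(y)$. It answers according to Lemma 12, returning one of the strings named there when a counterexample is required.

The second rule can always be followed. An Equivalence query has a counterexample among any three patterns. The only pattern for which Lemma 12 names no string is $(\alpha,\beta)$ in case 3, with $j>n$. If $\gamma=0$, that pattern is absent. If $\gamma=1$, the answer is a bare YES or NO, read from $1^k0^k$.

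The simulator runs in time polynomial in $n$ and the query length. Its counterexamples have length $O(n+k)$, and it records at most one string per query. It depends on $k$, $\gamma$, $\tau$ and the protocol, but **not on $f$ or $M$**. By the table and Lemma 12 we have the following.

**Lemma 13** *Until a query causes $f(y)$ to be recorded, every answer of the simulator is correct for the target $c_{yf(y)}$. A learner cannot succeed on this target without asking such a query.*

**Proof of Theorem 2.** Let $k=n^2$ and $Q=\lfloor 2^k/(4n)\rfloor$. Use $\gamma=0$ for part (a) and $\gamma=1$ for part (b), with the most generous protocol allowed in each part.

For $y\in\Sigma^n$, run each of the first $n$ probabilistic machines against the simulator, for at most $Q$ queries. In part (a), also stop each machine after $nT(2^n)$ steps. Let $\pi(x)$ be the sum, over these machines, of the probability that $x$ is recorded. Then
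$$\sum_{x\in\Sigma^k}\pi(x)\le nQ\le 2^k/4.$$
Define $f(y)$ as the least $x$ with $\pi(x)\le1/4$. The definition is not circular, since the simulator does not depend on $f$.

In part (a), $\pi$ can be computed exactly, so $f$ is computable.

In part (b), let $\pi_t$ be the same sum with the machines stopped after $t$ steps. It increases to $\pi$. The least $x$ with $\pi_t(x)\le1/4$ is computable, nondecreasing in $t$, and eventually equal to $f(y)$. So $f$ is lower semicomputable.

Take an encoder $M$ from Lemma 10. We have seen that $\mathcal C_M$ is honest and identifiable.

Fix a learner and a large $n$. The learner is among the first $n$ machines. Let the teacher follow the simulator until $f(y)$ is recorded, and answer correctly from then on. In part (a) the clock does not interrupt the learner before that point, because $s+\ell\le{\rm poly}(n)\le2^n$. By Lemma 13, the learner succeeds on $c_{yf(y)}$ within $Q$ queries with probability at most $\pi(f(y))\le1/4$. Since $s$ is polynomial in $n$, we have $Q\ge2^{s^\varepsilon}$ for some fixed $\varepsilon>0$. ∎

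Taking $T(m)=2^m$ gives Corollary 3. If the labels themselves serve as representations, the same proof applies with $s=n^2+n+1$, and then $Q=2^{s-O(\sqrt s)}$.

**From learners to lists.** Following Cai and Hemachandra [6], an *enumerator* for $f$ is a polynomial-time algorithm that, on input $y$, prints a list containing $f(y)$.

**Lemma 14** *If $\mathcal C_M$ is learnable with oracle $Y$, under a protocol allowed for $\gamma$, then $f$ has an enumerator with oracle $Y$.*

*Proof.* Run the learner against the simulator. By Lemma 13, $f(y)$ is recorded within a fixed polynomial number of steps. Stop after that many steps and print the recorded strings. ∎

**Proof of Theorem 4.** Only the two "only if" directions remain. Let $X$ be sufficient. In case (b), let $L$ be any decidable set and $\tau$ any containment type of the protocol. In case (c), let $L=K$ and let $\tau$ be a type without counterexamples.

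Put $k(n)=n$. If $y=w_1\cdots w_j$ with each $|w_i|=j$, let $f(y)$ be $L(w_1)\cdots L(w_j)$ padded with zeros. At other lengths let $f(y)=0^n$. This function is computable in case (b) and lower semicomputable in case (c). By Lemmas 10 and 14, it has an enumerator using $X$ and a tally oracle.

It remains to turn lists into advice. This step is known from the theory of bounded queries [1], and we include a short proof.

The list has at most $j^a$ entries, for a constant $a$. Predict $L(w_i)$ by majority vote among the entries that agree with $L(w_1),\dots,L(w_{i-1})$. Each mistake at least halves the number of these entries, and the correct entry always remains. So at most $a\log_2 j\le j/3$ predictions are wrong, for large $j$.

Let $\mu$ be any distribution on $\Sigma^j$, and draw the $w_i$ independently from it. For some $i$, the $i$-th prediction is wrong with probability at most $1/3$. By averaging, we can fix the other strings and their values under $L$ while keeping this bound. This gives a predictor with polynomial advice and error at most $1/3$ under $\mu$.

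By the minimax theorem, some distribution on such predictors has error at most $1/3$ on every string in $\Sigma^j$. By Chernoff's bound and a union bound, some majority of $O(j)$ of them is correct on all of $\Sigma^j$. Absorbing the tally oracle into the advice gives $L\in{\rm P/poly}(X)$. ∎

## 5 On the hardness of learning classes of automata

We now prove Theorem 5. For nondeterministic automata, the set $D$ of Proposition 7 is in PSPACE, so ${\rm PH}(D)\subseteq{\rm PSPACE}$. This proves the "if" direction.

For the converse, let $\tau$ be a Subset, Superset or Exhaustiveness type of the protocol. Let $f$ be computable in polynomial space, and let $M$ be a polynomial-space 0-encoder of it.

For these three types, $A$ and $B$ are among $\emptyset$, $\Sigma^\star$ and $V^c$. At level $n$, take $V$ from Fact 6(b), with the bound $|w|\le n+3k+1$. This covers every $w$ used in Lemma 11. The construction then produces automata of polynomial size, with the label spelled in the name of the initial state. Honesty, identification and Lemmas 11 to 14 are unchanged.

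So if all identifiable honest classes of automata are learnable with oracle $X$, every such $f$ has an enumerator with oracle $X$. The next lemma finishes the proof. It combines the pruning idea of [6] with the arithmetization of polynomial space [15].

**Lemma 15** *If every polynomial-space computable function with polynomial output length has an enumerator with oracle $X$, then ${\rm PSPACE}\subseteq{\rm P}(X)$.*

*Proof.* Fix a deterministic polynomial-space machine and an input $w$. Encode configurations by $m$ bits, where $|w|\le m\le{\rm poly}(|w|)$. Assume there is a unique accepting configuration, which is its own successor.

Let $F$ be the field with $2^r$ elements, where $r$ is the least number of the form $2\cdot3^e$ that is at least $m$. It is given explicitly by the irreducible polynomial $z^r+z^{r/2}+1$.

Arithmetize a polynomial-size Boolean formula for the successor relation. This gives an easily evaluated polynomial $P_0(u,v)$ over $F$, of degree at most $d={\rm poly}(m)$. Put
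$$P_{j+1}(u,v)=\sum_{z\in\{0,1\}^m}P_j(u,z)\,P_j(z,v).$$
By determinism, the value of $P_m$ at the initial and accepting configurations is 1 if $w$ is accepted, and 0 otherwise. Each $P_j$ has degree at most $d$ in $u$ and at most $d$ in $v$.

Between $P_j$ and $P_{j+1}$, insert the product $P_j(u,z)P_j(z,v)$ and its partial sums, removing one coordinate of $z$ at a time. We obtain polynomials $G_0=P_0,\ G_1,\dots,G_N=P_m$, with $N=m(m+1)$, all of degree at most $4d$. Every value $G_{i+1}(a)$ is the sum or product of two values $G_i(a')$ and $G_i(a'')$, at easily computed points.

Let $f(w,i,a',a'')$ be the coefficient list, suitably padded, of the univariate polynomial
$$g(t)=G_i\bigl(a'+t(a''-a')\bigr).$$
This function is computable in polynomial space, so it has an enumerator with oracle $X$.

To evaluate $G_{i+1}(a)$, run the enumerator and keep the distinct candidates of degree at most $4d$. If there are $b$ of them, at most $4db^2$ elements of $F$ give the same value to two candidates. For long inputs this is less than $|F|$. So in polynomial time we find an element $t_0$ at which all candidates differ.

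Compute $g(t_0)$ by one recursive evaluation of $G_i$. This value singles out $g$, and $g(0)$ and $g(1)$ then give $G_{i+1}(a)$. There is one recursive call for each of the $N$ indices, so the total time is polynomial. ∎

In contrast, $D$ is in P for deterministic automata. It is also in P for nondeterministic automata when Disjointness is the only containment type. In these cases Proposition 7(i) gives an oracle in the polynomial-time hierarchy, as in Theorem 1.
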